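\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{Constructing a Schedule from Weighted Samples:\\ Thresholds at $1.585$ and $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider makespan minimization on $m$ identical machines. An algorithm first draws jobs with probability proportional to their sizes. It then reads all $n$ jobs once, in an order fixed before the sampling, and assigns each to a machine irrevocably. It can recognize the jobs it has sampled. We ask how many samples it needs to be within a factor $\rho$ of the optimal makespan with probability $3/4$.

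Estimating the optimal makespan takes $\Omega(\sqrt n)$ such samples, but constructing the schedule takes a number independent of $n$. Let $c\approx1.585$ be the largest root of $4c^3-8c^2+2c+1$. For fixed $\rho$, we prove that the answer is $O(1)$ if $\rho>c$, is $\Theta(m)$ if $\sqrt2<\rho<c$, and is $\Theta(m\log m)$ if $1<\rho<\sqrt2$. For $\rho=1+\epsilon<\sqrt2$ and $m\ge2$, it is $\Theta(\frac m\epsilon\log\frac m\epsilon)$ as $m/\epsilon$ grows. The best previous bound for a $(1+\epsilon)$-approximate schedule from weighted samples was $\tilde O(m^5\sqrt n/\epsilon^4)$.
\end{abstract}
\textbf{keywords:} makespan minimization, weighted random sampling, sketch schedule, semi-online scheduling

\section{Introduction}

An instance $I$ of makespan minimization consists of $n$ jobs with sizes $p_1,\dots,p_n\ge0$, to be assigned to $m$ identical machines. The load of a machine is the total size of its jobs, and the makespan is the largest load. We write $\OPT$ for the minimum makespan, $P=\sum_jp_j>0$ for the total size, and $L=P/m\le\OPT$ for the average load. A \emph{weighted sample} is a random pair $(j,p_j)$ in which job $j$ is chosen with probability $p_j/P$.

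\citet{FHZ26} use $\tilde O(m^5\sqrt n/\epsilon^4)$ weighted samples to produce two things. One is a $(1+\epsilon)$-approximation of $\OPT$. The other is a \emph{sketch schedule}, a short plan that is turned into a near-optimal assignment once the jobs themselves are read. For the first output the factor $\sqrt n$ is unavoidable, because even estimating $P$ takes $\Omega(\sqrt n)$ samples \citep{MPX07}. That argument says nothing about the second output. We therefore ask how many samples the schedule needs by itself.

The question is trivial if the algorithm may store the whole input before assigning anything. We require instead that each job be assigned at the moment it is read.

\begin{definition}\label{def:dispatcher}
A \emph{dispatcher with $s$ samples} is a possibly randomized algorithm that knows $m$ and receives $s$ independent weighted samples of $I$. It then reads the pairs $(j,p_j)$ for $j=1,\dots,n$, and assigns each job irrevocably before reading the next. The instance, including its order, is fixed before the samples are drawn. We let $s(m,\rho)$ be the least $s$ for which some dispatcher, on every instance, has makespan at most $\rho\cdot\OPT$ with probability at least $3/4$.
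\end{definition}

\subsection{Related work}

Sum estimation from weighted samples was studied by \citet{MPX07}, and \citet{BT22} gave the tight bound $\Theta(\sqrt n/\epsilon)$ for known $n$. \citet{BBS09} used $\tilde O(\sqrt n\,\mathrm{poly}(1/\epsilon))$ weighted samples to estimate the optimum of bin packing and to build a template for a packing. The closest work to ours is that of \citet{FHZ26}. In both of the last two papers the plan is derived from an estimate of the whole instance, so its cost grows with $n$.

Without samples, a dispatcher is an online scheduler. List scheduling is $(2-1/m)$-competitive \citep{G66}, and the best deterministic ratio for large $m$ lies between $1.88$ \citep{R01} and $1.9201$ \citep{FW00}. If $P$ is given in advance, the best deterministic ratio as $m\to\infty$ is
\[
c=1.58504\ldots,\qquad\text{the largest root of }4c^3-8c^2+2c+1 .
\]
The lower bound is due to \citet{AH12} and the algorithm to \citet{KKG15}. If $\OPT$ is given in advance, the problem is called bin stretching \citep{AR01}, and \citet{BLSSS24} achieve $139/93<1.495$ for large $m$. \citet{AH13} reach $4/3+\epsilon$ and $1+\epsilon$ by building many schedules in parallel, each for a different guess of the job counts. \citet{AJ21} treat jobs in random order, where an initial segment of the input serves as a sample.

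Another line of work reveals a uniformly random fraction of an adversarial input in advance \citep{AFGS22,FSW26}. It gives $(1+\epsilon)$-competitive load balancing on more general machines. However, the sample size is proportional to $n$, and the optimum must be large compared with every job. We make no assumption on the sizes.

\subsection{New contribution}

We determine the order of growth of $s(m,\rho)$ for every fixed $\rho>1$ other than the two thresholds.

\begin{theorem}\label{thm:main}
For fixed $\rho$ and $m\to\infty$,
\[
s(m,\rho)=\begin{cases}
O(1)&\text{if }\rho>c,\\
\Theta(m)&\text{if }\sqrt2<\rho<c,\\
\Theta(m\log m)&\text{if }1<\rho<\sqrt2 .
\end{cases}
\]
\end{theorem}

Thus, in the limit, $o(m)$ samples give no better ratio than constantly many, and $o(m\log m)$ samples give no better ratio than linearly many. Theorem~\ref{thm:main} follows at once from the next four results. The three upper bounds hold for all $m$ and all $\epsilon,\gamma\in(0,1)$, and their dispatchers do not know $n$.

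\begin{theorem}\label{thm:const}
There is a dispatcher with $O(\epsilon^{-4}\log\frac2\gamma)$ samples whose makespan is at most $(c+\epsilon)\OPT$ with probability at least $1-\gamma$.
\end{theorem}

\begin{theorem}\label{thm:linear}
There is a dispatcher with $O(m\log\frac2{\epsilon\gamma})$ samples whose makespan is at most $(\sqrt2+\epsilon)\OPT$ with probability at least $1-\gamma$.
\end{theorem}

\begin{theorem}\label{thm:eps}
There is a dispatcher with $\lceil\frac m\epsilon\ln\frac m{\epsilon\gamma}\rceil$ samples whose makespan is at most $(1+\epsilon)\OPT$ with probability at least $1-\gamma$.
\end{theorem}

\begin{theorem}\label{thm:lower}
The following bounds hold even for dispatchers that are told $n$.
\begin{enumerate}[(a)]
\item If $\rho<c$ and $m\ge8$, then $s(m,\rho)\ge m/36$.
\item If $m\ge2$, $0<\epsilon<\sqrt2-1$, and $m/\epsilon$ exceeds an absolute constant, then $s(m,1+\epsilon)=\Omega(\frac m\epsilon\log\frac m\epsilon)$, with an absolute implied constant.
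\end{enumerate}
\end{theorem}

Theorem~\ref{thm:eps} has a short proof. It removes $n$ from the cost of a sketch schedule, and Theorem~\ref{thm:lower}(b) shows that its dependence on both $m$ and $\epsilon$ is optimal. Our dispatchers do not estimate $\OPT$ before reading the jobs.

Theorem~\ref{thm:const} shows that constantly many samples achieve, up to $\epsilon$, the optimal ratio for known $P$, although they cannot reveal $P$ in advance. The reason is that the sampled jobs act as a clock. The fraction of them read so far estimates the fraction of the work read so far, so $P$ is learned after a small part of the work.

Theorem~\ref{thm:linear} is the main technical result. With $O(m)$ samples, a constant fraction of the jobs of size comparable to $\OPT$ may be missed, while one misplaced job can ruin the schedule. We show that whenever an optimal schedule can save machines by packing jobs more densely, the sampled jobs can save almost as many. A small part of this saving then pays for the missed jobs. To our knowledge, the threshold $\sqrt2$ is new on both sides.

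Section~\ref{sec:frame} gives the common framework and proves Theorem~\ref{thm:eps}. Section~\ref{sec:alg} proves Theorems~\ref{thm:const} and~\ref{thm:linear}, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Definitions and Framework of Our Dispatchers}\label{sec:frame}

\subsection{Definitions}

A job is \emph{known} if it has been sampled, and $J$ denotes the set of known jobs. A \emph{reservation} is a place on a machine for a job that has not been read yet. From now on, the load of a machine includes its reservations, and we say that a machine \emph{holds} a job if the job is assigned or reserved there. Filling a reservation does not change any load. Reserving places in this way is a standard device; see \citet{AH13} and \citet{AJ21}.

Our dispatchers may also declare some machines \emph{protected}. These are kept for big jobs that have no reservation.

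\subsection{The Framework}

Each dispatcher makes reservations, chooses the protected machines, and then sends small jobs to a least loaded unprotected machine. The last step is Graham's rule, and it is analyzed by averaging.

\begin{lemma}\label{lem:avg}
Suppose that the reservations will be filled by distinct jobs of the reserved sizes, and that at most $k<m$ machines are protected. Then at all times some unprotected machine has load at most $P/(m-k)$.
\end{lemma}
\begin{proof}
The loads sum to at most $P$.
\end{proof}

The simplest case of the framework protects no machine.

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
Compute a $(1+\epsilon)$-approximate schedule of $J$, for example by the scheme of \citet{HS87}, and reserve the known jobs accordingly. Send every other job to a least loaded machine.

Fewer than $m/\epsilon$ jobs are larger than $\epsilon L$. Each is missed by $s$ samples with probability at most $e^{-s\epsilon/m}$. Hence all of them are known with probability at least $1-\gamma$. In that case the reservations create loads of at most $(1+\epsilon)\OPT$, and by Lemma~\ref{lem:avg} every other job creates a load of at most $L+\epsilon L$.
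\end{proof}

\section{Computing the Reservations from Fewer Samples}\label{sec:alg}

\subsection{Preliminaries}

Throughout this section $\delta=\epsilon/100$, so $\delta<1/100$. We use the following inequality of Dvoretzky, Kiefer and Wolfowitz, in the form proved by \citet{M90}.

\medskip\noindent\textbf{DKW Inequality:} The empirical distribution function of $s$ independent copies of a real random variable is everywhere within $\eta$ of the true one, except with probability at most $2e^{-2s\eta^2}$.

\begin{lemma}\label{lem:round}
Let $\bar I$ be obtained by rounding each positive $p_j$ down to a power $\bar p_j$ of $1+\delta$. From $8s$ weighted samples of $I$ one can generate $s$ independent weighted samples of $\bar I$, failing with probability at most $e^{-s/2}$. An assignment with ratio $\rho$ for $\bar I$ has ratio at most $(1+\delta)\rho$ for $I$.
\end{lemma}
\begin{proof}
Keep a sample of job $j$ with probability $\bar p_j/p_j\ge1/2$. The kept samples are independent weighted samples of $\bar I$. Their expected number is at least $4s$, and the Chernoff bound gives the failure probability. The last claim holds because $\bar p_j\le p_j\le(1+\delta)\bar p_j$.
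\end{proof}

\subsection{A Constant Number of Samples}

Put $a=c-1\approx0.585$ and $x=1/(2a)\approx0.855$. The equation that defines $c$ is equivalent to
\begin{equation}\label{eq:c}
1+x=2ac .
\end{equation}
The size thresholds $a$ and $x$ come from the work on known $P$ \citep{AH12,KKG15}. Our estimate of $P$ is a form of the classical capture--recapture estimate. The greedy treatment of the first jobs follows \citet{AJ21}.

By Lemma~\ref{lem:round}, we assume until the final step that all positive sizes are powers of $1+\delta$. Let $n_w$ be the number of jobs of size $w$. Define
\[
\phi_j=(p_1+\dots+p_j)/P,\qquad \mu_w=wn_w/P .
\]
Let $\hat\phi_j$ be the fraction of the samples that are among the first $j$ jobs, and $\hat\mu_w$ the fraction that have size $w$.

\medskip\noindent\textbf{Clock-Algorithm}

\noindent Input: $m$, $\delta$, and $s=\lceil\delta^{-4}\ln(8/\gamma)\rceil$ samples

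\begin{enumerate}[1.]
\item Let $j_0$ be the first index with $\hat\phi_{j_0}\ge\delta$. Call the jobs before $j_0$ \emph{early}, and assign each to a least loaded machine.
\item After reading job $j_0$, and before assigning it, make the reservations.
\begin{enumerate}[a.]
\item Let $\tilde P=(p_1+\dots+p_{j_0})/((1+\delta)\hat\phi_{j_0})$.
\item Let $e_w$ be the number of early jobs of size $w$, and let $\tilde n_w=\max\{e_w,\lceil(\hat\mu_w-2\delta^2)\tilde P/w\rceil\}$. The sketch $\tilde I$ has $\tilde n_w$ jobs of each size $w$.
\item Let $t$ be the larger of $\tilde P/m$ and twice the $(m+1)$-th largest size in $\tilde I$ (taken as $0$ if there is none). A size is \emph{big} if it exceeds $at$.
\item Call a machine \emph{free} if it has no big early job. Order the free machines by nonincreasing load. Create $\tilde n_w-e_w$ reservations for each big size $w$, and give them to the free machines in this order, largest first and one per machine.
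\item Let $\beta_i$ be the size of the big job held by machine $i$, or $0$ if there is none. Protect the $k=\lfloor11\delta m\rfloor$ machines with smallest $\beta_i$. Among tied free machines, prefer those later in the order.
\end{enumerate}
\item Assign each job $j\ge j_0$ by the first rule that applies.
\begin{enumerate}[a.]
\item If a reservation of size $p_j$ is unfilled, fill it.
\item If $j$ is big and some protected machine holds no big job, use that machine.
\item If $p_j\le xt$, use a least loaded unprotected machine.
\item Among the protected machines that hold exactly one big job, use one whose big job is smallest.
\end{enumerate}
\end{enumerate}
If a step cannot be carried out, the remaining jobs are assigned arbitrarily. We will see that this does not happen when the sample is accurate.

Apply the DKW inequality to the index and to the size of a sample. With probability at least $1-\gamma/2$,
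\begin{equation}\label{eq:dkw}
|\hat\phi_j-\phi_j|\le\delta^2\ \text{ for all }j,\qquad|\hat\mu_w-\mu_w|\le2\delta^2\ \text{ for all }w .
\end{equation}
We assume (\ref{eq:dkw}) in the next three lemmas. A big job $j\ge j_0$ that fills no reservation is called \emph{extra}.

\begin{lemma}\label{lem:sketch}
The early jobs have total size at most $2\delta P$. Every reservation is eventually filled, $(1-2\delta)L\le t\le\OPT$, and there are at most $k$ extra jobs.
\end{lemma}
\begin{proof}
We have $\phi_{j_0-1}<\delta+\delta^2\le2\delta$. Also $\phi_{j_0}/\hat\phi_{j_0}\in[1-\delta,1+\delta]$, so $(1-2\delta)P\le\tilde P\le P$. Since $n_w=\mu_wP/w$ is an integer, it follows that $\tilde n_w\le n_w$. Thus $\tilde I$ is a sub-multiset of $I$, and every reservation is filled. Two of the $m+1$ largest jobs of $\tilde I$ share a machine in any schedule, which gives $t\le\OPT$.

In the other direction, (\ref{eq:dkw}) gives $n_w-\tilde n_w\le(2\delta\mu_w+4\delta^2)P/w$. The big sizes form a geometric sequence, so the number of extra jobs is at most
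\[
\frac P{at}\Big(2\delta+4\delta^2\,\frac{1+\delta}\delta\Big)\le\frac{6.04\,\delta m}{0.585\cdot0.98}\le11\delta m .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:early}
Step 2 can be carried out. After it, every machine holds at most one big job and has load at most $(c+2\delta)\OPT$. The jobs that are not big contribute at most $3\delta L$ to each protected machine.
\end{lemma}
\begin{proof}
Each early job goes to a machine of load at most $2\delta L<at$. So a big early job is the last early job on its machine, and it is preceded there by a load of at most $2\delta L$. Since $a>1/2$, the sketch has at most $m$ big jobs. Hence there are enough free machines. Every load after Step 2 is at most $2\delta L+at+\OPT\le(c+2\delta)\OPT$.

At most $2\delta P/(at)\le4\delta m$ machines are not free. So at least $(1-15\delta)m$ free machines are unprotected, and they precede all protected free machines in the order. The early load of a protected free machine is therefore at most $2\delta L/(1-15\delta)\le3\delta L$.
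\end{proof}

\begin{lemma}\label{lem:clock}
Step 3 can be carried out, and the makespan is at most $(1+15\delta)\,c\cdot\OPT$.
\end{lemma}
\begin{proof}
Let $U=P/(m-k)$. By Lemma~\ref{lem:sketch}, $U\le t/(1-13\delta)\le(1+15\delta)t$. Rule a changes no load, and rule b creates a load of at most $3\delta L+\OPT$. A job that is not big creates a load of at most $U+at$, which is within the bound.

It remains to consider an extra job $j$ to which rule b does not apply. Fewer than $k$ extra jobs precede it, so some protected machine $i$ has received none of them. This machine holds exactly one big job, so rule d can be carried out. Every unprotected machine holds a big job of size at least $\beta_i$, and therefore $\beta_i\le U$. Now all $m$ machines hold a big job, and $j$ is one more. Hence $\OPT>2at$.

If $p_j\le xt$, then by (\ref{eq:c}) rule c creates a load of at most
\[
U+xt\le(1+15\delta)\,c\cdot2at\le(1+15\delta)\,c\cdot\OPT .
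\]

If $p_j>xt$, let $\beta\le\beta_i$ be the size of the big job on the machine chosen by rule d. A protected machine with two big jobs received the second by rule d, so that job exceeds $xt$. Thus every machine holds a job of size at least $\min\{\beta,xt\}$. Counting $j$ as well, we get $\OPT\ge2\min\{\beta,xt\}$. If $\beta\le xt$, then $\beta\le\OPT/2\le a\cdot\OPT$. Otherwise $t\le a\cdot\OPT$, and so $\beta\le U\le(1+15\delta)a\cdot\OPT$. In both cases the new load is at most $3\delta L+(1+15\delta)a\cdot\OPT+\OPT$, which is within the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Draw $8s$ samples, apply Lemma~\ref{lem:round}, and run the Clock-Algorithm on the rounded jobs. The failure probability is at most $e^{-s/2}+\gamma/2\le\gamma$. The ratio is at most $(1+\delta)(1+15\delta)c\le c+\epsilon$.
\end{proof}

\subsection{A Linear Number of Samples}

In this subsection the sizes are not rounded. Put $r=\sqrt2$ and $b=r-1$, and note that $rb=r-2b=1-b$. Relative to a scale $t>0$, a job is
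\[
\text{\emph{medium} if }bt<p_j\le rt/2,\qquad\text{\emph{large} if }rt/2<p_j\le t .
\]
A medium job has \emph{score} $1$, a large job has score $2$, and all other jobs have score $0$. The score $W(S)$ of a set of jobs, or of a machine, is the sum of the scores of its jobs. Checking the possible combinations gives
\begin{equation}\label{eq:score}
W(S)\ge3\ \Rightarrow\ \sum_{j\in S}p_j>(r/2+b)t>t,\qquad
W(S)\ge4\ \Rightarrow\ \sum_{j\in S}p_j>rt .
\end{equation}
A \emph{bundle} is a set of medium and large jobs with score $3$ and total size at most $rt$. It is either a large job with a medium job, or three medium jobs. We call the second kind a \emph{triple}. A \emph{single} is a machine that holds one medium job and nothing else.

The idea is as follows. Any two medium jobs fit within $rt$, so a score of $2$ per machine is easy to reach. A schedule of makespan at most $rt$ can do better only through bundles. We form as many bundles as possible from the known jobs, which frees some machines. We then spend a few of the freed machines on singles, which can later absorb large jobs.

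\medskip\noindent\textbf{Bundle-Algorithm}

\noindent Input: $m$, $\delta$, and $s=\lceil6m\ln\frac{4500}{\delta\gamma}\rceil$ samples; let $k=\lfloor\delta m\rfloor$

\begin{enumerate}[1.]
\item Let $t$ be the least power of $1+\delta$ such that $t\ge\max_{j\in J}p_j$, $t\ge\frac1m\sum_{j\in J}p_j$, and $W(J)\le2m$ at scale $t$.
\item Make the reservations.
\begin{enumerate}[a.]
\item Choose a family of disjoint bundles in $J$ of maximum cardinality $\sigma$ and, subject to that, of maximum total size. Let $v=\lfloor\sigma/200\rfloor$.
\item Call the known medium jobs outside the family \emph{leftover}. Sort them by nondecreasing size and pair them consecutively. The last one may stay unpaired.
\item List the triples of the family, followed by the pairs in order. Split the first $3v$ entries of the list into individual jobs (all entries, if there are fewer).
\item Take the $v$ smallest known large jobs (all of them, if there are fewer), and split every bundle of the family that contains one.
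\item Reserve a separate machine for each unsplit bundle, each unsplit pair, and each other known medium or large job.
\end{enumerate}
\item Choose the protected machines.
\begin{enumerate}[a.]
\item If at least $k$ machines are empty, protect $k$ of them.
\item Otherwise protect all empty machines, all singles, and the $v+k$ least loaded of the other machines. Name the latter $R_1,\dots,R_{v+k}$ in order of nondecreasing load. Declare the machine of the unpaired leftover job, if there is one, \emph{open}.
\end{enumerate}
\item Read the jobs. An unknown medium or large job is called \emph{extra}. An extra medium job is \emph{ordinary} if at least $4\sigma$ known medium jobs are no larger than it and at least $4\sigma$ are no smaller. Otherwise it is \emph{exceptional}.
\begin{enumerate}[a.]
\item A known medium or large job fills its reservation. A job of score $0$ goes to a least loaded unprotected machine.
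\item An ordinary job goes to the open machine, which then ceases to be open. If no machine is open, it goes to an empty protected machine, which becomes open. Any other extra job goes to an empty protected machine.
\item The first extra job for which rule b finds no machine is \emph{late}, and so are all extra jobs after it. Late jobs follow these rules instead:
\begin{itemize}
\item an exceptional job goes to the first unused machine among $R_1,\dots,R_v$;
\item a large job goes to a least loaded single, if a single exists;
\item any other job goes to the first unused machine among $R_{v+1},\dots,R_{v+k}$.
\end{itemize}
If the required machine does not exist, the job goes to a least loaded unprotected machine.
\end{enumerate}
\end{enumerate}

By (\ref{eq:score}), every $t\ge\OPT$ satisfies the conditions of Step 1. Hence $T=\max\{\OPT,t\}$ is at most $(1+\delta)\OPT$. We will bound the makespan by $(r+4\delta)T$.

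\subsubsection{The Reservations and the Sample}

Let $g\le3v$ be the number of triples split in Step 2c, and let $h\le9v$ be the number of singles created by that step.

\begin{lemma}\label{lem:plan}
The reservations fit on $m$ machines and create loads of at most $rt$. At most $3k$ machines are protected, and each $R_i$ has initial load at most $(1+4\delta)t$. A job without a reservation always goes to a machine of load at most $(1+4\delta)T$.
\end{lemma}
\begin{proof}
Bundles and pairs have size at most $rt$. Suppose Step 2e uses $M$ machines. At least $\sigma-4v$ of them have score $3$, at most $h+v+1\le10v+1$ have score $1$, and the rest have score $2$. Thus
\[
2m\ge W(J)\ge2M+\sigma-14v-1\ge2M+186v-1,
\]
and so $m-M\ge93v$. In Step 3b we therefore have $93v<k$, and at most $(k-1)+(10v+1)+(v+k)\le3k$ machines are protected.

The reservations have total size at most $mt$, and initially each unprotected machine is at least as loaded as $R_i$. So $R_i$ has load at most $mt/(m-3k)\le(1+4\delta)t$. Finally, a job without a reservation goes to an empty machine, a single, an unused $R_i$, or a least loaded unprotected machine. In the last case Lemma~\ref{lem:avg} bounds the load by $(1+4\delta)L$.
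\end{proof}

Let $p_{\max}$ be the largest size in $I$. If $p_{\max}\le b\cdot\OPT$, Lemma~\ref{lem:plan} already bounds the makespan by $(r+4\delta)T$. From now on we assume $p_{\max}>b\cdot\OPT$, and we fix an optimal schedule $S^*$. A \emph{bundle of $S^*$} is a bundle that consists of all the medium and large jobs on one machine of $S^*$.

\begin{lemma}\label{lem:good}
With probability at least $1-\gamma$, all of the following hold.
\begin{enumerate}[(i)]
\item $t\ge p_{\max}$, and there are at most $k$ extra jobs.
\item $I$ contains at most $\sigma+v$ disjoint bundles.
\item At most $v$ jobs in the bundles of $S^*$ are unknown.
\item At most $v$ of the $4\sigma$ smallest medium jobs of $I$ are unknown, and there are at most $v$ exceptional jobs.
\end{enumerate}
\end{lemma}
\begin{proof}
A job larger than $b^2\OPT$ has size more than $P/(6m)$, so it is unknown with probability at most $q=e^{-s/(6m)}$. There are at most $5m$ such jobs, since each machine of $S^*$ has at most five. By Markov's inequality, except with probability $q+5q/\delta$, a largest job is known and at most $\delta m$ of these jobs are unknown. Then $t\ge p_{\max}$, every medium or large job exceeds $b^2\OPT$, and (i) holds.

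There are at most $1/\delta$ powers $\tau$ of $1+\delta$ in $[p_{\max},(1+\delta)\OPT]$. For each of them, classify the jobs at scale $\tau$ and let $\sigma_\tau$ be the maximum number of disjoint bundles in $I$. Let $D_\tau$ consist of:
\begin{itemize}
\item the jobs of one family of $\sigma_\tau$ disjoint bundles;
\item the jobs in the bundles of $S^*$;
\item the $8\sigma_\tau$ smallest and the $8\sigma_\tau$ largest medium jobs (all medium jobs, if there are fewer).
\end{itemize}
Ties are broken by index. These sets do not depend on the sample, and $|D_\tau|\le22\sigma_\tau$. By Markov's inequality and the union bound, except with probability $22\cdot201\,q/\delta$, every $D_\tau$ has at most $\sigma_\tau/201$ unknown jobs. The total failure probability is at most $4500q/\delta\le\gamma$.

Let $d$ be the number of unknown jobs in $D_t$. Each destroys at most one bundle of the chosen family, so $\sigma_t\ge\sigma\ge\sigma_t-d\ge200d$. Hence $d\le v$, which gives (ii), (iii) and the first part of (iv). A medium job outside $D_t$ has at least $8\sigma_t-d\ge4\sigma$ known medium jobs on each side in size. So all exceptional jobs lie in $D_t$, and there are at most $d$ of them.
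\end{proof}

We assume (i)--(iv) from now on, and we rescale so that $t=1$. Jobs of score $0$ then have size at most $b$, and Lemma~\ref{lem:plan} covers them. Rule 4b creates loads of at most $r$. So only late jobs remain.

By (i), late jobs can occur only if Step 3b was used. By (i) and (iv), each late job finds a single or an unused $R_i$. It therefore creates a load of at most $2+4\delta$, which is at most $(r+4\delta)T$ when $T\ge r$. In the next three lemmas we assume that $T<r$ and that there is a late job.

\subsubsection{The Late Jobs Are Few}

Let $F$ be the total score of the late jobs. Let $\sigma^*$ be the number of bundles of $S^*$, and let $\Delta$ be the number of machines of $S^*$ with score at most $1$.

\begin{lemma}\label{lem:count}
We have $v\ge1$ and
\[
F\le g+h+5v,\qquad F+\Delta\le17v,\qquad\sigma^*\ge\sigma-16v .
\]
\end{lemma}
\begin{proof}
Since $T<r$, (\ref{eq:score}) shows that no machine of $S^*$ has score above $3$, and that those of score $3$ carry bundles. Hence $W(I)\le2m+\sigma^*-\Delta$.

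Consider the moment when the first late job is read. No machine is empty. Let $o\in\{0,1\}$ be the number of open machines. At least $\sigma-g-v$ machines have score $3$. The machines of score $1$ are the $h$ singles from Step 2c, at most $v$ singles from Step 2d, at most $v$ singles with an exceptional job, and the open machine. All others have score $2$. The scores of the machines sum to $W(I)-F$, so
\[
F+\Delta\le(\sigma^*-\sigma)+g+h+3v+o .
\]
By (ii), $\sigma^*-\sigma\le v$. If $v=0$, we get $F\le o$, and there are no exceptional jobs. But then the first late job is either large, so that $F\ge2$, or ordinary, so that $o=0$ and $F\ge1$. Both cases are contradictions. Hence $v\ge1\ge o$, and the three bounds follow from $g+h\le12v$.
\end{proof}

In particular $\sigma^*>0$. By (\ref{eq:score}), $T>r/2+b>1.12$, and therefore
\begin{equation}\label{eq:T}
rT-1>rb=1-b,\qquad rT-1\ge T/2 .
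\end{equation}
Call a medium job \emph{light} if its size is at most $rT-1$. Call all other medium jobs, and all large jobs, \emph{heavy}. Heavy jobs exceed $T/2$, so they lie on different machines of $S^*$, and there are at most $m$ of them. A job in a triple is smaller than $r-2b=1-b$, so it is light.

\subsubsection{Every Late Job Fits}

\begin{lemma}\label{lem:large}
Every late large job creates a load of at most $rT$.
\end{lemma}
\begin{proof}
Call a single light if its job is light. A large job on a light single creates a load of at most $1+(rT-1)$. Late medium jobs do not use singles. So it suffices to show that, when the first late job is read, there are at least as many light singles as late large jobs.

Suppose first that Step 2c split $3v$ entries and that all their jobs are light. This created $h=6v+g$ light singles, none of which is open. By Lemma~\ref{lem:count}, $F\le g+h+5v\le2h$. So there are at most $h$ late large jobs.

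Otherwise, either the whole list was split or some split pair contains a heavy job. In both cases all triples were split, and every unsplit pair consists of heavy jobs. Moreover, at most $3\sigma+6v+1<4\sigma$ known jobs are light, so every ordinary job is heavy. Consequently each machine either holds a heavy job or is a light single. The late large jobs are also heavy, and there are at most $m$ heavy jobs in all. So the late large jobs do not outnumber the light singles.
\end{proof}

\begin{lemma}\label{lem:medium}
Every late medium job creates a load of at most $rT+4\delta$.
\end{lemma}
\begin{proof}
For a light job this follows from Lemma~\ref{lem:plan}. Consider a heavy one, of size $p$ with $rT-1<p\le r/2$. Then $T<(1+r)/2<3b$, so $S^*$ has no triple. Put $y=T-r/2<1/2$. Each bundle of $S^*$ consists of a large job smaller than $T-b<2b$ and a medium job smaller than $y$. By (iii) and Lemma~\ref{lem:count},
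\begin{equation}\label{eq:supply}
\begin{gathered}
J\text{ has at least }\sigma-17v\text{ large jobs smaller than }T-b,\\
\text{and at least }\sigma-17v\text{ medium jobs smaller than }y .
\end{gathered}
\end{equation}
Call a machine \emph{roomy} if its initial load is at most $rT-r/2$. It suffices to show that our job goes to a roomy machine. From $1\le T<(1+r)/2$ we get
\[
T-b\le rT-r/2\qquad\text{and}\qquad2y\le rT-r/2 .
\]

By Step 2d, each of the $v$ smallest known large jobs is alone on its machine. These machines are roomy by (\ref{eq:supply}). Hence $R_1,\dots,R_v$ are roomy, which settles the case of an exceptional job.

Now let the job be ordinary. At least $4\sigma$ known medium jobs have size at least $p$. They are heavy, so they lie on different machines of $S^*$. None is in a bundle of $S^*$, because $p>1-b>y$. So all but at most $\Delta\le17v$ of them share their machine with another medium job. That job has size at most $T-p<1-bT\le1-b$. Thus $I$ has at least $4\sigma-17v$ medium jobs of size at most $1-b$. By (iv), at least $4\sigma-18v$ such jobs are known. At most $3\sigma$ belong to the family of Step 2a, so at least $\sigma-18v$ are leftover.

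We claim that at least $\sigma-68v$ leftover jobs are smaller than $y$. This is clear unless some leftover job has a size $z\in[y,1-b]$. In that case every known large job smaller than $2b$ forms a bundle with this leftover job, since $2b+(1-b)=r$. The family has maximum cardinality, so each such large job is already in one of its bundles. The family also has maximum total size, so the medium job of that bundle has size at least $z\ge y$. By (\ref{eq:supply}), at most $17v$ bundles of the family can therefore contain a job smaller than $y$, and together they contain at most $51v$ jobs. The claim now follows from the second part of (\ref{eq:supply}).

Since $\sigma-68v\ge132v$, at least $66v$ pairs consist of jobs smaller than $y$. At most $3v$ of them were split, and the others lie on roomy machines. Hence $R_1,\dots,R_{18v}$ are roomy. There are at most $F\le17v$ late jobs, so our job goes to one of these machines.
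\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemmas~\ref{lem:plan}--\ref{lem:medium}, with probability at least $1-\gamma$ the makespan is at most
\[
(r+4\delta)T\le(r+4\delta)(1+\delta)\OPT\le(\sqrt2+\epsilon)\OPT .\qedhere
\]
\end{proof}

Step 2a is the only expensive computation. If the sizes are first rounded by Lemma~\ref{lem:round}, there are $O(1/\epsilon)$ medium and large sizes. Dynamic programming over the vectors of job counts then performs the step in time $(2m)^{O(1/\epsilon)}$, independent of $n$.

\section{Lower Bounds}\label{sec:lower}

Each bound uses two or three instances that look alike in the sample but require different assignments of their first jobs. We pad with jobs of size $0$ so that the instances have the same length.

\subsection{Ratios Below $c$}

The instances are adapted from the lower bound of \citet{AH12} for known $P$. What matters here is that they differ in only a constant number of jobs.

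\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $a=c-1$ and $x=1/(2a)$ as before.
\begin{itemize}
\item $I_1$ has $m-4$ unit jobs followed by four jobs of size $a$. Its optimum is $1$.
\item $I_2$ is $I_1$ followed by two jobs of size $x$. Its optimum is at most $2a$, obtained by pairing the jobs of size $a$.
\item $I_3$ is $I_2$ followed by three jobs of size $2x$. Its optimum is at most $2x$, obtained by pairing the jobs of size $x$ and putting each job of size $a$ with a unit job.
\end{itemize}

No deterministic online algorithm has ratio below $c$ on all three. On $I_1$ it must leave each unit job alone. It must also put at most two jobs of size $a$ together, since $3a>c$. On $I_2$ its makespan must stay below $2ac=1+x$. So the jobs of size $x$ avoid the unit jobs, and none of the other four machines gets three jobs. At least two of these four machines then have two jobs each, and so have load at least $2a>1$. Thus at most two machines have load below $1$. On $I_3$, one of the last three jobs creates a load of at least $1+2x=c\cdot2x$.

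A sample of $I_2$ lies outside $I_1$ with probability at most $2/m$, and a sample of $I_3$ does so with probability at most $7/m$. Conditioned on lying in $I_1$, each is a weighted sample of $I_1$. So we can couple the three runs to have the same coins and, with probability at least $1-9s/m$, the same samples. In that event the dispatcher fails on at least one instance. Hence $3/4\ge1-9s/m$, which gives $s\ge m/36$.
\end{proof}

\subsection{Ratios Below $\sqrt2$}

Fix a job sequence $Q$, a size $w>0$ and an integer $K$. For $N\in\{K,\dots,K+3\}$, let $I_N$ be the random instance consisting of $Q$ followed by $K+3$ jobs, of which a uniformly random set of $N$ have size $w$ and the rest have size $0$.

\begin{lemma}\label{lem:hide}
Suppose a dispatcher has $s\le\frac14K\ln K$ samples. For any two of the instances $I_N$, the distributions of its assignment of $Q$ are at total variation distance $O(K^{-1/4})$, with an absolute implied constant.
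\end{lemma}
\begin{proof}
Give each job $j$ an independent Poisson number of copies with mean $p_j\ln K/(2w)$. The total number of copies is Poisson with mean at least $\frac12K\ln K$. By Chebyshev's inequality, it is at least $s$ except with probability $O(1/K)$. In that case the first $s$ copies in a random order are independent weighted samples. The assignment of $Q$ is made before any later job is read. So it suffices to compare the distributions of the vector of counts.

The counts in $Q$ are independent of the others, and their distribution does not depend on $N$. Let $X$ be the number of later jobs with a positive count. Given $X$, their positions form a uniformly random set, and their counts are independent with a distribution that does not depend on $N$. So only $X$ carries information. It is binomial with parameters $N$ and $\pi=1-K^{-1/2}$.

Increasing $N$ by one changes the distribution of $X$ by at most the distance between $X$ and $X+1$. By unimodality, that distance is $\max_i\Pr(X=i)=O((N\pi(1-\pi))^{-1/2})=O(K^{-1/4})$.
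\end{proof}

\begin{lemma}\label{lem:sqrt2}
For all sufficiently large $m$ and all $\rho<\sqrt2$, we have $s(m,\rho)>\frac14(m-3)\ln(m-3)$.
\end{lemma}
\begin{proof}
Let $Q$ be six jobs of size $b=\sqrt2-1$, and let $w=1$ and $K=m-3$. The instances $I_{m-3}$, $I_{m-2}$ and $I_m$ have optima at most $1$, $3b$ and $1+b=\sqrt2$, respectively. These are obtained by placing the jobs of $Q$ in three pairs, in two groups of three, and on six different machines.

Suppose one assignment of $Q$ could be completed with ratio below $\sqrt2$ on all three instances. On $I_{m-3}$ the makespan is below $1+b$, so the unit jobs are alone and $Q$ occupies at most three machines. On $I_m$ the makespan is below $2$, so every machine gets a unit job. Since $1+3b>2$, no machine has three jobs of $Q$. Hence $Q$ is assigned in three pairs. But then on $I_{m-2}$ some unit job joins a pair or another unit job. The makespan is at least $1+2b>\sqrt2\cdot3b$, a contradiction.

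By Lemma~\ref{lem:hide}, with at most $\frac14K\ln K$ samples the three failure probabilities sum to at least $1-o(1)$. So one of them exceeds $1/4$, and the same is true for some fixed outcome of that random instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For $\epsilon\ge1/4$ the bound is Lemma~\ref{lem:sqrt2}. For $\epsilon<1/4$, let $\ell\ge1$ be the largest integer with $\epsilon<1/(2\ell+2)$. Then $\ell\ge1/(6\epsilon)$. Let $Q$ be $m$ unit jobs, and let $w=2$ and $K=\ell m$.

The optima of $I_K$ and $I_{K+1}$ are $2\ell+1$ and $2\ell+2$. All loads are integers, so a ratio of at most $1+\epsilon$ requires an optimal schedule. On $I_K$ every load must equal the odd number $2\ell+1$, so every machine must get one job of $Q$. On $I_{K+1}$ some machine gets $\ell+1$ jobs of size $2$, so it must get no job of $Q$.

By Lemma~\ref{lem:hide}, with at most $\frac14K\ln K$ samples one of the two failure probabilities is at least $1/2-O(K^{-1/4})$. This exceeds $1/4$ when $K\ge m/(6\epsilon)$ is large enough.
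\end{proof}

\section{Conclusions}\label{sec:concl}

Constructing a schedule from weighted samples and estimating its makespan have different costs. The first does not depend on the number of jobs, and its dependence on the number of machines changes at exactly two ratios, $c$ and $\sqrt2$.

Several questions remain. We have not determined $s(m,\rho)$ at $\rho=c$ or $\rho=\sqrt2$. Our lower bounds force a failure probability of about $1/3$, and the thresholds may differ if larger failure probabilities are allowed or if the expected makespan is measured. Finally, the proofs of Theorems~\ref{thm:linear} and~\ref{thm:eps} remain valid if the order of the jobs is chosen after the sample is revealed, but the clock in Theorem~\ref{thm:const} needs a fixed order. We do not know whether constantly many samples still approach the ratio $c$ against that stronger adversary.

\begin{thebibliography}{99}

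\bibitem[Albers and Hellwig(2012)]{AH12}
S.~Albers and M.~Hellwig. Semi-online scheduling revisited. \emph{Theoretical Computer Science}, 443:1--9, 2012.

\bibitem[Albers and Hellwig(2013)]{AH13}
S.~Albers and M.~Hellwig. Online makespan minimization with parallel schedules. arXiv:1304.5625, 2013.

\bibitem[Albers and Janke(2021)]{AJ21}
S.~Albers and M.~Janke. Scheduling in the secretary model. arXiv:2103.16340, 2021.

\bibitem[Argue et~al.(2022)]{AFGS22}
C.~J. Argue, A.~Frieze, A.~Gupta, and C.~Seiler. Learning from a sample in online algorithms. In \emph{NeurIPS}, 2022.

\bibitem[Azar and Regev(2001)]{AR01}
Y.~Azar and O.~Regev. On-line bin-stretching. \emph{Theoretical Computer Science}, 268:17--41, 2001.

\bibitem[Batu et~al.(2009)]{BBS09}
T.~Batu, P.~Berenbrink, and C.~Sohler. A sublinear-time approximation scheme for bin packing. \emph{Theoretical Computer Science}, 410:5082--5092, 2009.

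\bibitem[Beretta and T\v{e}tek(2022)]{BT22}
L.~Beretta and J.~T\v{e}tek. Better sum estimation via weighted sampling. In \emph{SODA}, 2022. arXiv:2110.14948.

\bibitem[B\"ohm et~al.(2024)]{BLSSS24}
M.~B\"ohm, M.~Lieskovsk\'y, S.~Schmitt, J.~Sgall, and R.~van Stee. Improved online load balancing with known makespan. arXiv:2407.08376, 2024.

\bibitem[Faw et~al.(2026)]{FSW26}
M.~Faw, S.~Singla, and Y.~Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

\bibitem[Fleischer and Wahl(2000)]{FW00}
R.~Fleischer and M.~Wahl. On-line scheduling revisited. \emph{Journal of Scheduling}, 3:343--353, 2000.

\bibitem[Fu et~al.(2026)]{FHZ26}
B.~Fu, Y.~Huo, and H.~Zhao. Minimizing makespan in sublinear time via weighted random sampling. arXiv:2602.04059, 2026.

\bibitem[Graham(1966)]{G66}
R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45:1563--1581, 1966.

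\bibitem[Hochbaum and Shmoys(1987)]{HS87}
D.~S. Hochbaum and D.~B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. \emph{Journal of the ACM}, 34:144--162, 1987.

\bibitem[Kellerer et~al.(2015)]{KKG15}
H.~Kellerer, V.~Kotov, and M.~Gabay. An efficient algorithm for semi-online multiprocessor scheduling with given total processing time. \emph{Journal of Scheduling}, 18:623--630, 2015.

\bibitem[Massart(1990)]{M90}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Motwani et~al.(2007)]{MPX07}
R.~Motwani, R.~Panigrahy, and Y.~Xu. Estimating sum by weighted sampling. In \emph{ICALP}, 2007.

\bibitem[Rudin(2001)]{R01}
J.~F. Rudin~III. \emph{Improved Bounds for the On-line Scheduling Problem}. PhD thesis, University of Texas at Dallas, 2001.

\end{thebibliography}
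\end{document}
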